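\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\begin{document}
\title{Unavoidable shortages in price adjustment\\ for the resource allocation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the shortages that occur while prices are being adjusted in an economy with $m$ products and $n$ producers whose costs are increasing and $\mu$-strongly convex. The starting prices cover the demand and lie within distance $R$ of equilibrium prices. We put $L=n/\mu$ and consider deterministic mechanisms that reach a fixed relative accuracy in $N$ years. For common prices and $m\ge3$, the best guarantee on the largest yearly shortage is $\Theta(LR/\sqrt N)$. It is attained by a method that keeps the accelerated rate $O(1/N^2)$ for averaged production. Individual prices do not improve this order if $m\ge n+3$ and $N\ge n^2$. For common prices, the best guarantee on the shortage summed over all years is $\Theta(LR)$ if $m\ge N^4+3$, so slower adjustment does not reduce its order. A lower bound $\Omega(LR/\sqrt{\log N})$ on this sum holds already with $O(\log N)$ products.
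\end{abstract}

\section{Introduction}

This paper is about an economy in which a Center steers independent producers by prices and needs a given volume of each product every year. We ask how much of this demand has to go unmet while the Center searches for the equilibrium. We answer by lower bounds for all deterministic price mechanisms and by first-order methods that match them.

Resource allocation by prices goes back to \cite{Arrow}. In optimization terms, a price mechanism is a first-order method for the dual problem, whose gradient is the excess supply. With few products one can use cutting planes \cite{Friedman}. Nesterov and Shikhman \cite{NestShik} obtained the rate $O(1/\sqrt N)$ with a subgradient mechanism in which each producer has its own price. For strongly convex costs, Ivanova, Dvurechensky, Gasnikov and Kamzolov \cite{IDGK} improved the rate to $O(1/N^2)$, both for the cost and for the shortage. They interpret each iteration as a year of production. Their estimate, however, concerns a weighted average of the yearly productions, in which the surplus of one year cancels the shortage of another. The $O(1/t)$ bound of \cite{BNOT} concerns the production at iteration $t$, but allows large shortages in the early years.

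The closest work on feasibility in every year is on safe pricing. Turan and Alizadeh \cite{TA} keep all iterates feasible, with regret $O(\sqrt N)$, when users have scalar decisions, the constraint matrix is binary, and a known price cap enforces each constraint. Turan, Hutchinson and Alizadeh \cite{THA} allow vector decisions and obtain regret $O(\log N)$. In addition to strong concavity, they need Lipschitz gradients and Hessians of the utilities and a strictly feasible start. These are upper bounds for more restricted agents than those of \cite{IDGK}. We know of no earlier lower bound on the shortages that arise after a feasible start.

We keep the cost functions of \cite{IDGK} and start from prices at which the demand is covered. Any later shortage is therefore caused by the mechanism. With one product there need be none. We show that with three products the rate $O(1/N^2)$ for the average becomes $\Theta(1/\sqrt N)$ for the worst year. With many products the sum of the yearly shortages does not tend to zero, and the plain accelerated method is optimal for it up to a constant factor.

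Section~2 gives the model. Section~3 collects estimates for the accelerated method, and Section~4 builds on them a method with small yearly shortage. Sections~5 and~6 contain the lower bounds for the yearly and the total shortage. All proofs are in the Appendix.

\section{Problem statement}

There are $m$ products and $n$ producers. Producer $k$ has a continuous cost function $f_k:\R^m_+\to\R$, which is increasing in each variable and $\mu$-strongly convex in the Euclidean norm $\norm{\cdot}$. For a demand vector $c>0$, the problem is
\[
(P)\qquad \min\Big\{f(x)=\sum_{k=1}^n f_k(x_k)\;:\;\sum_{k=1}^n x_k\ge c,\ \ x_k\in\R^m_+\Big\}.
\]
At prices $p$, producer $k$ supplies $x_k(p)=\argmax_{x\ge0}\{\ip px-f_k(x)\}$. The excess supply and the dual function are
\[
g(p)=\sum_{k=1}^n x_k(p)-c,\qquad \varphi(p)=\ip p{g(p)}-f(x(p)).
\]
The function $\varphi$ is convex on $\R^m$, and $\nabla\varphi=g$ is Lipschitz with constant $L=n/\mu$. A product with a nonpositive price is not produced, so $x_k(p)=x_k([p]_+)$. Thus a method may work with any $p\in\R^m$ and quote $[p]_+$.

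Fix $n,m,\mu$ and $R>0$. The class $\mathcal E$ consists of all economies $(f_1,\dots,f_n,c,p^0)$ with starting prices $p^0\ge0$ such that
\[
g(p^0)\ge0,\qquad g(p^*)=0\ \text{ for some }p^*\ge0\text{ with }\norm{p^0-p^*}\le R.
\]
Then $x^*=x(p^*)$ solves $(P)$, and $\min\varphi=\varphi(p^*)=-f(x^*)$.

An \emph{$N$-year mechanism} is a deterministic rule that knows $n,m,\mu,R,c,p^0$. In year $0$ it quotes $p^0$ to everybody. In years $t=1,\dots,N$ it quotes prices $p_k^t\in\R^m_+$, which may depend in any way on the earlier supplies of all producers, and it observes $x_k^t=x_k(p_k^t)$. The prices are \emph{common} if $p_k^t$ does not depend on $k$, and \emph{individual} if this is not required. The \emph{shortage} in year $t$ is
\[
d_t=\Big\|\Big[c-\sum_{k=1}^n x_k^t\Big]_+\Big\|.
\]
A mechanism that stays at $p^0$ has no shortage, so we must ask for some progress. Put $\Delta(x)=\sum_k\norm{x_k-x_k^*}$. This quantity is at most $LR$ in year $0$. We call a mechanism \emph{effective} if, for every economy in $\mathcal E$, some convex combination $\bar x$ of $x^0,\dots,x^N$ satisfies $\Delta(\bar x)\le10^{-3}LR$.

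\begin{Rem}
Since $x_k^*$ minimizes the strongly convex function $f_k-\ip{p^*}{\cdot}$, every plan $x\ge0$ satisfies
\begin{equation}\label{eq:gap}
\frac{\Delta(x)^2}{2L}\le\frac\mu2\sum_k\norm{x_k-x_k^*}^2\le f(x)-f(x^*)+\Big\langle p^*,\,c-\sum_kx_k\Big\rangle.
\end{equation}
Hence small cost error and small shortage of an averaged plan, the criterion of \cite{IDGK}, imply that $\Delta$ is small.
\end{Rem}

\begin{Rem}
In \cite{IDGK} the starting and the equilibrium prices are bounded through
\[
\bar p_{max}=\frac n{\min_jc_j}\sum_k\big(f_k(2c/n)-f_k(0)\big).
\]
Theorem~\ref{th:year} is proved for this parameter as well. Theorems~\ref{th:ind} and~\ref{th:total} are stated in terms of $R$ only, and $\bar p_{max}$ may be large in their examples.
\end{Rem}

\section{Accelerated gradient method for the resource allocation problem}

We apply the accelerated scheme used in \cite{IDGK} to $\varphi$, with the Lipschitz constant doubled. Start from $y^0=w^0$ and $A_0=0$. Define $\alpha_{t+1}>0$ by $A_{t+1}=A_t+\alpha_{t+1}=2L\alpha_{t+1}^2$, and set
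\begin{equation}\label{eq:agm}
\begin{gathered}
p^{t+1}=\frac{\alpha_{t+1}y^t+A_tw^t}{A_{t+1}},\qquad y^{t+1}=y^t-\alpha_{t+1}g(p^{t+1}),\\
w^{t+1}=\frac{\alpha_{t+1}y^{t+1}+A_tw^t}{A_{t+1}}.
\end{gathered}
\end{equation}
Only the prices $p^t$ are quoted. After $K$ steps the averaged plan is $\bar x=A_K^{-1}\sum_{t=1}^K\alpha_tx(p^t)$.

The next lemma is assembled from known arguments: the primal-dual estimate of \cite{IDGK}, the summability of gradients for a shortened step \cite{KF}, and the decrease of energy \cite{CD}.

\begin{Lm}\label{lm:agm}
Let $\norm{w^0-p^*}\le r$ and $E=\varphi(w^0)-\varphi(p^*)$. After $K$ steps of \eqref{eq:agm},
\[
\Big\|\sum_k\bar x_k-c\Big\|\le\frac{16Lr}{K^2},\qquad
f(\bar x)-f(x^*)\le\frac{16Lr\norm{w^0}}{K^2},\qquad
\Delta(\bar x)\le\frac{3Lr}K,
\]
\[
\sum_{t=1}^K\norm{g(p^t)}\le5Lr,\qquad \max_{1\le t\le K}\norm{g(p^t)}\le4\sqrt{LE}.
\]
\end{Lm}

Started at $w^0=p^0$ and run for $N\ge3000$ years, this method is effective and has total shortage at most $5LR$. The bound for a single year is also of order $LR$. It becomes small only if $E$ is small.

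\section{Gradient method with limited shortage}

For $m=1$ the step $p\leftarrow p-g(p)/L$ preserves the inequality $g\ge0$. For several products this fails, because lowering one price may reduce the supply of another product. We therefore remove the starting surplus $g^0=g(p^0)$ gradually, as in path-following methods for complementarity problems \cite{KMNY}.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\centerline{\bf Gradient method with limited shortage}
\medskip
\textbf{Input:} an integer $K\ge4$, the constants $L$ and $R$, starting prices $p^0$.

Put $\delta=2LR/\sqrt K$ and $\tau_{-1}=1$. Let $b(p)$ be the projection of $L(p-p^0)$ onto the ball of radius $2\delta$ about the origin, and let $G=g+b$.
\begin{enumerate}
\item For $t=0,1,\dots$ quote $p^t$ and find the least $\tau_t\in[0,\tau_{t-1}]$ with $\norm{G(p^t)-\tau_tg^0}\le\delta$. If $\tau_t=0$, go to stage 2. Otherwise set
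\[
p^{t+1}=p^t-\frac1{2L}\big(G(p^t)-\tau_tg^0\big).
\]
\item Make $K$ steps $p\leftarrow p-g(p)/L$.
\item From the resulting point $w^0$, make $K$ steps of \eqref{eq:agm} and form $\bar x$.
\end{enumerate}
\end{minipage}}
\end{center}

In stage 1 the Center acts as if the demand were $c+\tau_tg^0$. It lowers this inflated order only as far as production has already followed. The term $b$ brings the prices back near $p^0$ by the end of the stage. Stage 2 makes $E$ small enough for acceleration to be harmless.

\begin{Th}\label{th:upper}
For every $m$ and every economy in $\mathcal E$, this method uses common prices and ends by year $3K$. In every year $d_t\le12LR/\sqrt K$, and
\[
\Big\|\sum_k\bar x_k-c\Big\|\le\frac{64LR}{K^2},\qquad
f(\bar x)-f(x^*)\le\frac{64LR(\norm{p^*}+4R)}{K^2},\qquad
\Delta(\bar x)\le\frac{12LR}K.
\]
\end{Th}

For $N\ge36000$, the choice $K=\lfloor N/3\rfloor$ gives an effective $N$-year mechanism with $\max_td_t\le21LR/\sqrt N$.

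\section{Lower bounds for the yearly shortage}

The lower bounds use a resisting oracle \cite{NY} and smoothed piecewise linear functions, as in \cite{GN}. Here the oracle punishes a large step by a shortage, which is why a fixed dimension suffices. The following lemma turns such functions into admissible producers.

Let $\omega:\R^m\to\R$ be convex and nondecreasing in each variable. For $p\ge0$ define the \emph{net price} and the supply by
\[
s(p)=\argmin_{s\ge0}\big\{\omega(s)+\tfrac12\norm{s-p}^2\big\},\qquad x(p)=p-s(p).
\]

\begin{Lm}\label{lm:prod}
\begin{enumerate}
\item[(a)] We have $0\le s(p)\le p$. Vectors $s,x\ge0$ are the net price and the supply at $p=s+x$ if and only if some $z\in\partial\omega(s)$ satisfies $x\le z$, with $x_j=z_j$ whenever $s_j>0$.
\item[(b)] For every $H>0$, the cost
\[
F(x)=\tfrac12\norm x^2+\max_{s\in[0,H]^m}\{\ip sx-\omega(s)\}
\]
is increasing and $1$-strongly convex on $\R^m_+$. Its supply is $x(p)$ for all $p\in[0,H]^m$.
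\item[(c)] Let $\omega'\ge\omega$ be another such function, with net price $s'(p)$. If $\omega'=\omega$ at $s(p)$, then $s'(p)=s(p)$. If $\omega'=\omega+\delta[\ip u\cdot-r]_+$ with $\delta\ge0$, then $\norm{s'(p)-s(p)}\le\delta\norm u$.
\end{enumerate}
\end{Lm}

\begin{Th}\label{th:year}
Let $m\ge3$. If an effective $N$-year mechanism with common prices has $\max_td_t\le\sigma$ for every economy in $\mathcal E$, then
\[
\sigma\ge\frac{LR}{1100\sqrt N}.
\]
For $m=3$ this remains true if effectiveness and the shortage bound are required only for those economies in $\mathcal E$ with $\max_jp_j^0\le\bar p_{max}\le nR$.
\end{Th}

The example can be read as a producer with three plants. A large plant makes too much of product 1 and yields exactly the required by-products 2 and 3. A medium plant yields no by-products. A small plant meets the demand at least cost. As the price of product 1 falls, the producer passes from the large plant to the small one through the medium one, unless the by-products have prices of order $1/\sigma$. These prices can be raised by only $O(\sigma)$ a year, because the by-products may turn out to be substitutes. So the transition takes on the order of $1/\sigma^2$ years, although the by-products have the same prices at the start and at the equilibrium.

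The mechanisms of \cite{NestShik,IDGK} use individual prices. With these, the Center could hope to move the producers one at a time. One additional product for each producer can force all of them to move together.

\begin{Th}\label{th:ind}
Let $n\ge2$, $m\ge n+3$ and $N\ge n^2$. If an effective $N$-year mechanism with individual prices has $\max_td_t\le\sigma$ for every economy in $\mathcal E$, then
\[
\sigma\ge\frac{LR}{2000\sqrt N}.
\]
\end{Th}

In these two cases Theorem~\ref{th:upper} is optimal in $N$, $n$, $\mu$ and $R$, up to an absolute constant.

\section{Lower bounds for the total shortage}

If unmet demand is lost, the relevant quantity is $\sum_td_t$. A longer horizon makes every term small. The next theorem limits what it can do for the sum.

\begin{Th}\label{th:total}
Suppose that an effective $N$-year mechanism with common prices has $\sum_{t=0}^Nd_t\le\sigma$ for every economy in $\mathcal E$.
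\begin{enumerate}
\item[(a)] If $m\ge N^4+3$, then $\sigma\ge LR/1000$.
\item[(b)] If $m\ge2J+1$ for an integer $J\ge1$, then
\[
\sigma\ge\frac{LR}{2000\sqrt J\,N^{1/(2J)}}.
\]
\end{enumerate}
\end{Th}

Part (a) matches the bound $5LR$ for the accelerated method. For $N\ge2$ and $J=\lceil\log_2N\rceil$, part (b) matches it within a factor $O(\sqrt{\log N})$. Its example is a chain of $J$ pairs of by-products. Raising the prices of one pair causes a small shortage in the next pair, unless the prices of that pair are raised much further.

\section*{Conclusion}

We determined how far the feasibility estimate of \cite{IDGK} extends from averaged to actual production, for deterministic mechanisms with a feasible start. With common prices, the optimal yearly shortage has order $LR/\sqrt N$ for $m\ge3$, and the optimal total shortage has order $LR$ for $m\ge N^4+3$. We have not determined the yearly rate for two products, the exact total shortage for fixed $m\ge2$, or the rates for individual prices outside Theorem~\ref{th:ind}. The case in which surpluses can be stored is also left open.

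\section{Appendix}

\textbf{Proof of Lemma~\ref{lm:agm}.}

Write $g=g(p^{t+1})$ and fix $u\in\R^m$. The scheme gives $w^{t+1}=p^{t+1}-g/(2L)$. By smoothness, convexity and the update of $y$, respectively,
\begin{align*}
A_{t+1}\varphi(w^{t+1})&\le A_{t+1}\varphi(p^{t+1})-\tfrac{3A_{t+1}}{8L}\norm g^2,\\
A_t\varphi(p^{t+1})&\le A_t\varphi(w^t)+\alpha_{t+1}\ip g{y^t-p^{t+1}},\\
\alpha_{t+1}\ip g{y^t-u}&=\tfrac12\norm{y^t-u}^2-\tfrac12\norm{y^{t+1}-u}^2+\tfrac{A_{t+1}}{4L}\norm g^2.
\end{align*}
Combine these relations and sum over $t$. Use $\varphi(p)-\ip{g(p)}p=-f(x(p))$, the convexity of $f$, and $\varphi(w^K)\ge-f(x^*)$. With $\bar g=\sum_k\bar x_k-c=(w^0-y^K)/A_K$, we get
\begin{equation}\label{eq:pd}
A_K\big(f(\bar x)-f(x^*)-\ip u{\bar g}\big)+\sum_{t=1}^K\frac{A_t}{8L}\norm{g(p^t)}^2+\frac12\norm{y^K-u}^2\le\frac12\norm{w^0-u}^2.
\end{equation}
We have $A_1=1/(2L)$ and $\sqrt{A_{t+1}}-\sqrt{A_t}\ge\alpha_{t+1}/(2\sqrt{A_{t+1}})=1/\sqrt{8L}$. Hence $A_t\ge(t+1)^2/(8L)$ for $t\ge1$.

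Take $u=p^*$. By \eqref{eq:gap}, the first term of \eqref{eq:pd} is at least $A_K\Delta(\bar x)^2/(2L)$. Therefore
\[
\Delta(\bar x)^2\le Lr^2/A_K,\qquad \norm{y^K-p^*}\le r,\qquad \sum_{t=1}^K(t+1)^2\norm{g(p^t)}^2\le32L^2r^2.
\]
The first two inequalities give the bounds on $\Delta(\bar x)$ and $\norm{\bar g}$. The third gives the bound on $\sum_t\norm{g(p^t)}$ by the Cauchy--Schwarz inequality, since $\sum_{t\ge1}(t+1)^{-2}<2/3$. Taking $u=0$ gives $f(\bar x)-f(x^*)\le\ip{w^0}{\bar g}$, which is the cost bound.

Finally, $p^1=w^0$, and for $t\ge1$
\[
p^{t+1}-w^t=\beta_t(w^t-w^{t-1}),\qquad 0\le\beta_t=\frac{\alpha_{t+1}A_{t-1}}{A_{t+1}\alpha_t}\le\frac{\alpha_t}{\alpha_{t+1}}\le1.
\]
By smoothness and convexity, the gradient step from $p^{t+1}$ to $w^{t+1}$ satisfies
\[
\varphi(w^{t+1})+L\norm{w^{t+1}-w^t}^2\le\varphi(w^t)+L\norm{p^{t+1}-w^t}^2.
\]
By induction the left side is at most $\varphi(w^0)$, so $\norm{w^{t+1}-w^t}\le\sqrt{E/L}$ for all $t$. Thus $\norm{g(p^{t+1})}=2L\norm{w^{t+1}-p^{t+1}}\le4\sqrt{LE}$. \qed

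\medskip\noindent
\textbf{Proof of Theorem~\ref{th:upper}.}

We use standard facts on gradient steps of size $1/\Lambda$ for a convex function with $\Lambda$-Lipschitz gradient \cite[Chapter~10]{Beck}. A step lowers the value by at least the squared gradient norm divided by $2\Lambda$. It increases neither the gradient norm nor the distance to any minimizer. After $K$ steps started at distance $r$ from a minimizer, the error is at most $\Lambda r^2/(2K)$.

The map $b$ is the gradient of a nonnegative convex Huber function that vanishes at $p^0$. Let $\Phi$ be the sum of this function and $\varphi$. Then $\nabla\Phi=G$ is $2L$-Lipschitz and $G(p^0)=g^0$. Put
\[
V_\tau(p)=\Phi(p)-\Phi(p^0)-\tau\ip{g^0}{p-p^0}.
\]
Step $t$ of stage 1 is a gradient step for $V_{\tau_t}$. Hence $\norm{G(p^{t+1})-\tau_tg^0}\le\delta$, and $\tau_{t+1}$ is well defined. Since $\tau_tg^0\ge0$ and $\norm{g(p^t)-\tau_tg^0}\le3\delta$, the shortage in this stage is at most $3\delta$.

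If $\tau_t>0$, minimality gives $\norm{G(p^t)-\tau_tg^0}=\delta$. So the step lowers $V_{\tau_t}$ by at least $\delta^2/(4L)$. It also follows that $\tau_0<1$. By convexity, $V_\tau(p)\ge(1-\tau)\ip{g^0}{p-p^0}$. Thus, if $\tau<1$ and $V_\tau(p)\le0$, then $\ip{g^0}{p-p^0}\le0$, and lowering $\tau$ does not increase $V_\tau(p)$. By induction, after $t$ steps
\[
-\frac{LR^2}2\le\varphi(p^*)-\varphi(p^0)\le V_0(p^t)\le V_{\tau_t}(p^t)\le-\frac{t\delta^2}{4L}.
\]
So stage 1 makes at most $2L^2R^2/\delta^2=K/2$ steps.

Its last point $\hat p$ has $\norm{G(\hat p)}\le\delta$ and $\norm{g(\hat p)}\le3\delta$. Let $D=\norm{\hat p-p^0}$. Either $D\le2\delta/L\le2R$, or $b(\hat p)=2\delta(\hat p-p^0)/D$. In the second case the inequality $\ip{g(\hat p)}{\hat p-p^*}\ge0$ gives
\[
2\delta(D-R)\le\ip{b(\hat p)}{\hat p-p^*}\le\ip{G(\hat p)}{\hat p-p^*}\le\delta(D+R).
\]
In both cases $D\le3R$, so $\norm{\hat p-p^*}\le4R$.

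Throughout stage 2 we have $\norm g\le3\delta=6LR/\sqrt K$. At its end, $\norm{w^0-p^*}\le4R$ and $E\le8LR^2/K$. Lemma~\ref{lm:agm} with $r=4R$ gives the remaining claims, because $4\sqrt8<12$. \qed

\medskip\noindent
\textbf{Proof of Lemma~\ref{lm:prod}.}

(a) Replacing $s$ by the coordinatewise minimum of $s$ and $p$ does not increase the objective. The minimizer is unique, so $s(p)\le p$. The second statement is the optimality condition on $\R^m_+$.

(b) The maximum in the definition of $F$ is finite, convex and nondecreasing in $x$. Let $s,x,z$ be as in (a) for some $p\in[0,H]^m$. For every $s'\ge0$,
\[
\omega(s')-\omega(s)\ge\ip z{s'-s}\ge\ip x{s'-s}.
\]
Hence $s$ attains the maximum at $x$, and $p=x+s\in\partial F(x)$.

(c) The first statement is immediate from the definition. For the second, put $h=\omega'-\omega$, $s=s(p)$ and $s'=s'(p)$. Adding the strong convexity inequalities at the two minimizers gives
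\[
\norm{s-s'}^2\le h(s)-h(s')\le\delta\norm u\norm{s-s'}. \tag*{\qed}
\]

\medskip\noindent
\textbf{Conventions for the lower bounds.}

We describe producers by functions $\omega$, write $e_j$ for the coordinate vectors, and write $s^t$ for the net price in year $t$. A run quotes finitely many prices. By Lemma~\ref{lm:prod}(b), with $H$ above these prices and $p^*$, it is also a run for admissible cost functions.

Changing the units of price and quantity lets us fix $\mu$ and $R$. Moreover, $n$ producers with costs $f_k(x)=F(nx)/n$ respond to common prices as a single producer with cost $F$, and share its supply equally. They are $\mu$-strongly convex if $F$ is $1/L$-strongly convex. So in Theorems~\ref{th:year} and~\ref{th:total} we take one producer, $L=1$ and $R=100$. Effectiveness then requires $\norm{\bar x-c}\le1/10$. In all proofs we may assume $\sigma>0$.

\medskip\noindent
\textbf{Proof of Theorem~\ref{th:year}.}

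Put $\kappa=2\sigma$ and suppose that $28\kappa^2N\le1$. Then $\kappa<1/5$. A contradiction will give $\sigma>1/\sqrt{112N}$, which implies the claim.

\emph{The economies.} Let $m=3$, $c=(\kappa,\kappa,\kappa)$ and $p^0=(52,\kappa,\kappa)$. For $a\in\{30,40\}$ define
\[
\omega_a(s)=\max\big\{2s_1-50+\nu(s),\ \ s_1,\ \ a+2\kappa[s_1-a]_++2\nu(s)\big\}.
\]
Here $\nu$ is either $\nu_0(s)=\kappa(s_2+s_3)$ or
\begin{equation}\label{eq:nu}
\nu_0(s)+\kappa[\ip us-r]_+,\qquad r\ge0,\quad u\in U=\{2e_2-e_3,\ 2e_3-e_2\}.
\end{equation}
For $m>3$, add $2\kappa\sum_{j>3}s_j$ to $\omega_a$ and put $c_j=p_j^0=p_j^*=\kappa$ for $j>3$. These products play no further role.

The functions $\omega_a$ are convex and nondecreasing. Lemma~\ref{lm:prod}(a) with $s=(50,0,0)$ gives $x(p^0)=(2,\kappa,\kappa)\ge c$. With $s=(a,0,0)$ and $z=(\kappa,2\kappa,2\kappa)$, it shows that $p^*=c+ae_1$ is an equilibrium. So all these economies lie in $\mathcal E$.

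For $m=3$, the cost from Lemma~\ref{lm:prod}(b) has $F(0)=-a$. The third piece of $\omega_a$ shows that the maximum in $F(2c)$ is attained at $(a,0,0)$. Thus $(F(2c)-F(0))/\kappa=2a+6\kappa\in[60,82]$. For $n$ identical producers, $\bar p_{max}$ is $n$ times this number. So the economies also satisfy the additional condition in the theorem.

\emph{The prices of products 2 and 3 rise slowly.} Run the mechanism with $a=30$ and $\nu=\nu_0$. Let $u=2e_2-e_3$, $t\ge1$ and $r=\max_{\tau<t}\ip u{s^\tau}\ge0$. Suppose that $\ip u{s^t}>r+14\kappa$, and replace $\nu_0$ by \eqref{eq:nu}. By Lemma~\ref{lm:prod}(c) the earlier supplies do not change, so the same $p^t$ is quoted.

The supplies of products 2 and 3 lie in $[0,2\kappa]$ before the replacement and in $[0,6\kappa]$ after it. Hence the new net price $s'$ has $\ip u{s'}\ge\ip u{s^t}-14\kappa>r$. Near $s'$ the new function does not depend on $s_3$, so product 3 is not supplied. This gives $d_t\ge\kappa>\sigma$, which is excluded.

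The same argument applies to the other vector of $U$. So $\ip u{s^t}\le14\kappa N$ for both $u\in U$ and all $t$. The two vectors add up to $e_2+e_3$, and therefore
\[
\nu_0(s^t)\le28\kappa^2N\le1.
\]

\emph{The price of product 1 cannot fall.} At a point with $\nu\le1$, the third piece is strictly below the second if $s_1\ge a+4$. The first is strictly below the second if $s_1<49$. Also, $p_1-2\le s_1(p)\le p_1$.

In a year with $p_1^t>46$ we have $s_1^t>44$, so the third piece is inactive at $s^t$ for both values of $a$. Both economies then give the same supply, and $x_1^t\ge1>c_1+1/10$. By effectiveness there is a first year $T$ with $p_1^T\le46$, and the mechanism quotes this $p^T$ in both economies.

If $p_1^T\ge36$, take $a=30$. Then $34\le s_1^T\le46$, only the second piece is active, and $x_2^T=0$. If $p_1^T<36$, take $a=40$. Then the net price has $s_1<36$, only the third piece is active, and $x_1^T=0$. In either case $d_T\ge\kappa>\sigma$, a contradiction. \qed

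\medskip\noindent
\textbf{Proof of Theorem~\ref{th:ind}.}

Take $\mu=1$ and $R=100$, so that effectiveness requires $\Delta(\bar x)\le n/10$. Suppose that $\sigma\le n/(20\sqrt N)$. Then $\sigma\le1/20$, and $\eta=10\sigma/n$ is at most $1/4$. We take $m=n+3$. Any further product is given the same base supply and prices as product 3.

\emph{The economies.} Put $\bar e=\frac1n\sum_ke_{3+k}$ and
\[
b_k=e_1+e_{3+k}-\bar e,\qquad x_k^*=e_1+e_2+e_3+e_{3+k}+2\bar e,\qquad c=\sum_kx_k^*.
\]
Then $\ip{b_k}{x_k^*}=\norm{b_k}^2=\beta$, where $\beta=2-1/n$. Writing $\xi=\ip{b_k}s$, define
\[
\omega_k(s)=\ip{x_k^*}s+\max\{2\xi-40,\ \ \xi-\eta s_2,\ \ a_k,\ \ 2a_k-\xi\}.
\]
All $a_k$ equal $10$, except possibly one that equals $20$. These functions are convex and nondecreasing. By Lemma~\ref{lm:prod}(a), the supply of producer $k$ at the prices
\[
p^0=(40+3\beta,1,1,3,\dots,3),\qquad p^*=\Big(\beta+\frac1n\sum_ia_i,\,1,\,1,\,a_1-7,\dots,a_n-7\Big)
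\]
is $x_k^*+2b_k$ and $x_k^*$, respectively. Indeed, the corresponding net prices are nonnegative, have $s_2=s_3=0$, and have $\xi=40$ and $\xi=a_k$. Since $\sum_kb_k=ne_1$ and $\norm{p^0-p^*}<100$, the economies lie in $\mathcal E$.

In each year fix subgradients $z_k\ge x_k$ as in Lemma~\ref{lm:prod}(a). They have the form
\[
z_k=x_k^*+\theta_kb_k-\eta\lambda_ke_2,\qquad\theta_k\in[-1,2],
\]
where $\lambda_k\in[0,1]$ is the weight of the second piece. With $\bar\theta=\frac1n\sum_k\theta_k$,
\[
\sum_kz_k-c=n\bar\theta e_1-\eta\sum_k\lambda_ke_2+\sum_k(\theta_k-\bar\theta)e_{3+k}.
\]
So the shortage bound implies
\begin{equation}\label{eq:sync}
\bar\theta\ge-\sigma,\qquad \sum_k\lambda_k\le\frac n{10},\qquad \theta_k\ge\bar\theta-\sigma\quad\text{for all }k.
\end{equation}
The first coordinate of $z_k$ is at most $3$, and its coordinates $4,\dots,n+3$ sum to $3$. Hence, for $Y_k=\ip{b_k}{p_k}$ and $\xi_k=\ip{b_k}{s_k}$,
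\[
Y_k-6\le\xi_k\le Y_k+2.
\]

\emph{Most producers never see a high price of product 2.} Run the mechanism with all $a_k=10$. For $u$ in the set $U$ of \eqref{eq:nu}, put $r_{k,t}=\max_{\tau\le t}\ip u{s_k^\tau}$, so that $r_{k,0}=0$. We claim that $\sum_k(r_{k,t}-r_{k,t-1})\le10\sigma$.

Otherwise choose $\delta_k$ proportional to these increments with $\sum_k\delta_k=2\sigma$, and add $\delta_k[\ip us-r_{k,t-1}]_+$ to $\omega_k$. The functions remain nondecreasing. The supplies at $p^*$ and in the years before $t$ do not change. By Lemma~\ref{lm:prod}(c), every added term with $\delta_k>0$ is positive at the new net price of year $t$, because $\delta_k\norm u^2=5\delta_k<r_{k,t}-r_{k,t-1}$. The product $j$ with $u_j=-1$ is then short by at least $2\sigma$. This proves the claim.

Since $e_2$ is a convex combination of the two vectors of $U$, we get $\sum_k\max_t(s_k^t)_2\le10\sigma N$. Call producer $k$ \emph{regular} if $\eta(s_k^t)_2\le1$ for all $t$. At most $10\sigma N\eta\le n/4$ producers are not regular. For a regular producer with $\xi_k>a_k+1$, the last two pieces are inactive, and so $\theta_k=2-\lambda_k\ge1$.

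\emph{Some regular producer is quoted $Y_k\le30$.} Otherwise $\bar\theta\ge3/4-1/4=1/2$ in every year. The shortage bound for product $3+k$ gives $(z_k-x_k)_{3+k}\le\theta_k-\bar\theta+\sigma$. Also $(z_k-x_k^*)_{3+k}=(1-1/n)\theta_k$. Thus in every year
\[
\sum_k(x_k-x_k^*)_{3+k}\ge(n-1)\bar\theta-n\sigma\ge n/5.
\]
This inequality passes to convex combinations and contradicts effectiveness.

\emph{The first such year.} Let $T$ be the first year in which some regular producer $i$ has $Y_i\le30$. Before $T$ every regular producer has $\xi_k>24$. Changing its $a_k$ to $20$ therefore affects no supply before $T$.

Suppose that a regular producer $k$ has $Y_k<18$ in year $T$, and make this change. In year $T$ we then have $\xi_k<20$, so only the fourth piece is active and $\theta_k=-1$. But \eqref{eq:sync} gives $\theta_k\ge-2\sigma$.

So in year $T$ of the original run all regular producers have $\xi_k\ge12$ and $\theta_k=2-\lambda_k$. By \eqref{eq:sync},
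\[
\bar\theta\ge\frac32-\frac14-\frac1{10}>1+\sigma.
\]
On the other hand, $12\le\xi_i\le32$, so only the second piece of $\omega_i$ is active and $\theta_i=1$. This contradicts $\theta_i\ge\bar\theta-\sigma$. \qed

\medskip\noindent
\textbf{Proof of Theorem~\ref{th:total}.}

We may assume $\sigma\le1/7$, since otherwise both bounds hold. Let $c=(3,\dots,3)$ and $p^0=c+102e_1$. A \emph{test function} is a convex function $\rho\ge0$ on $\R^m$ with $\rho(100e_1)=0$, all of whose subgradients $\zeta$ satisfy $\zeta_1\le0$ and $\zeta_j\ge-1$ for every $j$. Put
\[
\chi(s)=2(s_1-100)+\rho(s),\qquad\omega_\rho(s)=\ip cs+\chi(s).
\]
The \emph{run for $\rho$} is the run of the mechanism against $\omega_\rho$. It starts with $s^0=100e_1$ and $x^0=c+2e_1$. This economy need not have a nearby equilibrium, so we first transfer the guarantees to it.

\begin{Lm}\label{lm:test}
Let $\rho$ be a test function.
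\begin{enumerate}
\item[(a)] The run for $\rho$ has a first year $T\le N$ with $p_1^T\le98$, and $\sum_{t\le T}d_t\le\sigma$.
\item[(b)] Let $1\le t\le T$ and $j\ge2$, and let all subgradients of $\rho$ have $\zeta_j\le\gamma$. For a vector $u$ with $u_j=-1$, put $r=\max_{\tau<t}\ip u{s^\tau}$. Suppose that $\rho'=\rho+\delta[\ip u\cdot-r]_+$, $\delta>0$, is a test function and that $\ip u{s^t}>r+\delta\norm u^2$. Then the run for $\rho'$ has the same supplies before year $t$, the same prices up to year $t$, and $d_t\ge\delta-\gamma$. In particular, $\delta\le\gamma+\sigma$.
\end{enumerate}
\end{Lm}

\begin{proof}
(a) For $a\in\{60,86\}$, consider the convex nondecreasing function
\[
\omega_a(s)=\ip cs+\max\{\chi(s),\,a-100\}+3[a-s_1]_+\ \ge\ \omega_\rho(s).
\]
It equals $\omega_\rho$ when $s_1\ge(100+a)/2$. Since $s_1(p)\ge p_1-5$, the supply of $\omega_\rho$ agrees with that of $\omega_{86}$ for $p_1\ge98$ and with that of $\omega_{60}$ for $p_1\ge85$. We have $\chi(ae_1)\le a-100$, so $c\in\partial\omega_a(ae_1)$ and $p^*=c+ae_1$ is an equilibrium. Both economies lie in $\mathcal E$.

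While $p_1^t>98$, the run for $\rho$ is also the run for $\omega_{86}$, and $x_1^t\ge4=c_1+1$. Effectiveness shows that $T$ exists. If $p_1^T<86$, then $\omega_{86}$ supplies at most $2$ units of product 1 in year $T$, and $d_T\ge1>\sigma$. Hence $p_1^T\ge86$. So up to and including year $T$ the run for $\rho$ is the run for $\omega_{60}$, to which the shortage bound applies.

(b) By Lemma~\ref{lm:prod}(c) the earlier supplies do not change, and the new net price of year $t$ has $\ip u{s'}>r$. So the new supply of product $j$ is at most $c_j+\gamma-\delta$. The last claim follows from (a) applied to $\rho'$.
\end{proof}

\emph{Part (a) of the theorem.} We construct test functions $\rho_0=0,\rho_1,\dots$ of the form
\[
\rho_t(s)=\sum_{\tau=1}^t\delta_\tau[-s_1-s_{j_\tau}-r_\tau]_+,\qquad j_\tau>3,\quad\delta_\tau\ge0,\quad\sum_{\tau\le t}\delta_\tau\le\sigma.
\]
The run for $\rho_t$ will have $d_\tau\ge\delta_\tau$ for $\tau\le t$, and later terms will not change the years $0,\dots,t$.

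Suppose that $\rho_{t-1}$ is given and that $p_1^\tau>98$ for all $\tau<t$. Consider the run for $\rho_{t-1}$. By Lemma~\ref{lm:test}(b) with $\gamma=0$ and $\delta=2\sigma$, up to year $t$ the running maximum of $\ip u{s^\tau}$ grows by at most $2\sigma\norm u^2$ a year for each of the vectors
\[
2e_2-e_3,\qquad 2e_3-e_2,\qquad \frac1{\sqrt{m-3}}\sum_{j>3}e_j-e_2.
\]
The first two give $s_2^t\le10\sigma N$. The third then gives $\sum_{j>3}s_j^t\le14\sigma N\sqrt{m-3}$. Since $m-3\ge N^4$, some $j_t>3$ has $s_{j_t}^t\le14\sigma/N$.

Define $\rho_t$ by
\[
u=-e_1-e_{j_t},\quad r_t=\max_{\tau<t}\ip u{s^\tau},\quad v=[\ip u{s^t}-r_t]_+,\quad\delta_t=\min\{v/3,\,2\sigma\}.
\]
This is a test function, because $3\sigma\le1$. If $\delta_t>0$, then $v>\delta_t\norm u^2$, and Lemma~\ref{lm:test}(b) gives $d_t\ge\delta_t$ in the new run. Lemma~\ref{lm:test}(a) now gives $\sum_{\tau\le t}\delta_\tau\le\sigma$. In particular, $v=3\delta_t$.

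Let $q_t=\min_{\tau\le t}s_1^\tau$ in the new run. Net prices are nonnegative, so $r_t\le-q_{t-1}$. Before the new term is added, we therefore have $s_1^t\ge q_{t-1}-v-14\sigma/N$. Adding it moves $s^t$ by at most $\sqrt2\,\delta_t$. Thus
\[
q_t\ge q_{t-1}-5\delta_t-14\sigma/N.
\]
By Lemma~\ref{lm:test}(a), the construction reaches a year $T\le N$ with $p_1^T\le98$. Then $2\le q_0-q_T\le19\sigma$, so $\sigma>1/10=LR/1000$.

\medskip
\emph{Part (b) of the theorem.} For $i=0,\dots,J-1$, pair $i$ consists of the products $2i+2$ and $2i+3$. Put
\[
\bar s_i=\frac{s_{2i+2}+s_{2i+3}}2,\qquad\pi_i(s)=\max\{2s_{2i+2}-s_{2i+3},\ 2s_{2i+3}-s_{2i+2}\}\ge\bar s_i.
\]
Let $M=2N^{1/J}$ and $W_i=\sigma(1-i/J)M^{-i}$ for $i=1,\dots,J$. Consider the run, up to year $T$, for the test function
\[
\rho(s)=[100-s_1-4\sigma\bar s_0]_++\sum_{i=1}^{J-1}W_i\,[M\pi_{i-1}(s)-\bar s_i]_+.
\]
Number its terms $0,\dots,J-1$. Since $MW_{i+1}\le\sigma$, its subgradients have $-3\sigma\le\zeta_j\le2\sigma$ for $j\ge2$. Apply Lemma~\ref{lm:test}(b) with $\gamma=2\sigma$ and $\delta=4\sigma$ to the two linear forms in $\pi_i$. This is allowed because $7\sigma\le1$. It shows that the running maximum of $\pi_i(s^t)$, which starts at $0$, grows by at most $20\sigma$ a year. Let $h_i=\max_{t\le T}\pi_i(s^t)$. In particular, $h_{J-1}\le20\sigma N$.

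If term $0$ is positive at $s^t$, the two coordinates of $\zeta$ in pair $0$ sum to at most $MW_1-4\sigma\le-3\sigma$. Then $d_t\ge3\sigma/2$, which is excluded. Since $s_1^T\le98$, it follows that
\[
h_0\ge\frac1{2\sigma}.
\]

If term $i\ge1$ is positive at $s^t$, the coordinates of $\zeta$ in pair $i$ sum to at most $MW_{i+1}-W_i=-\sigma M^{-i}/J$. Then $d_t\ge\sigma M^{-i}/(2J)$. As $M\ge2$, a sum of distinct powers $M^{-i}$ is at most twice its largest term. So, if $N_i$ is the number of years $t\le T$ in which term $i$ is positive,
\[
\frac\sigma{4J}\sum_{i=1}^{J-1}N_iM^{-i}\le\sum_{t\le T}d_t\le\sigma.
\]
Term $i$ is positive in every year with $\pi_{i-1}(s^t)>h_i/M$. The bound on the yearly growth therefore gives $h_{i-1}\le h_i/M+20\sigma N_i$. Iterating, we obtain
\[
\frac1{2\sigma}\le h_0\le20\sigma\Big(NM^{1-J}+M\sum_{i=1}^{J-1}N_iM^{-i}\Big)\le20\sigma\big(N^{1/J}+4JM\big)\le180\,\sigma JN^{1/J}.
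\]
Hence $\sigma\ge1/\big(20\sqrt J\,N^{1/(2J)}\big)$, which is the claim for $LR=100$. \qed

\end{document}
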